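# Symbolic, Then Lost in the Middle: Two Sharp Thresholds for a RoPE Head Without Low Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Urrutia et al. linked symbolic attention to the low frequencies of Rotary Positional Encoding (RoPE). They also proved that a simplified one-angle head retrieving with too high a frequency has an inverted U-shaped attention profile. We determine how far these findings extend. Consider a single head on $n$ context tokens, with arbitrary weights and any $k$ angles in $[\theta,\pi]$, and let $k\to\infty$, $n/k\to\infty$ and $n\theta/k\to\rho$. There are two sharp thresholds: $\pi$, and $\rho_*=2.6509\ldots$, which is four times the Laplace limit.

For $\rho<\rho_*$, the head can be symbolic up to an exponentially small error. Logits of spread $(1+o(1))\log n$ then suffice to put half of the attention on the answer to a retrieval query, wherever it lies. For $\rho_*<\rho<\pi$, no head is close to symbolic relative to the size of its logits. Retrieval remains possible, but the required spread jumps to $e^{\Theta(k)}\log n$, and every head that retrieves at all positions with spread $e^{o(k)}$ is lost in the middle. For $\rho>\pi$, no head retrieves at all positions.

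For fixed $k$ and $\rho=\pi$, the limiting logit profile of a retrieving head is unique up to scale. It is the inverted U when $k=1$, and a row of $k$ arches whose heights form a U when $k\ge3$. The lower bounds hold for all weights. The constructions need weights exponentially large in $n\theta$, which is unavoidable.

## 1 Introduction

> "Midway upon the journey of our life
> I found myself within a forest dark,
> For the straightforward pathway had been lost."
>
> — *Dante Alighieri, Inferno (trans. H. W. Longfellow).*

RoPE [Su et al., 2024] rotates queries and keys by angles proportional to their positions. This helps a head that looks for a position. It hinders a head that looks for a symbol, because the score of the symbol changes with its location. Slowly rotating planes avoid the problem, and trained models appear to use them for this purpose [Barbero et al., 2024].

Urrutia et al. [2025] made the distinction precise. They call a head *symbolic* when the logit of a key does not depend on where the key is placed. They found that low frequencies behave symbolically in real models, and that a one-angle head fails to learn an information retrieval task when its angle is too large. The failure has a characteristic form: accuracy is best in the middle of the prompt and worst at the ends. Their Theorems 7 and 8 prove this *inverted U-shape* for the attention weights of a simplified head with the single angle $\pi/n$.

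A head with several angles can combine them, and the combination may behave differently from each of its parts. This raises three questions:

- How many fast frequencies can replace a slow one in a symbolic head?
- Can a head still retrieve once it can no longer be symbolic?
- Does the inverted U-shape survive when there is more than one angle?

**Contributions.** We study one head, with unrestricted weights, that has $k$ angles in $[\theta,\pi]$ and a context of $n$ tokens. Retrieval means giving the answer the largest logit on every prompt. In items 1–3, $k\to\infty$, $n/k\to\infty$ and $n\theta/k\to\rho$.

1. We locate the threshold for symbolic behavior at $\rho_*=2.6509\ldots$. Below it, suitably chosen angles give a head that is symbolic up to an error $e^{-\Omega(k)}$. Above it, every head is a constant relative distance from symbolic, on every input with nonzero logits.

2. We show that retrieval outlasts symbolic behavior. It is possible for $\rho<\pi$ and impossible for $\rho>\pi$. The logit spread needed to put half of the attention on the answer jumps at $\rho_*$, from $(1+o(1))\log n$ to $e^{\Theta(k)}\log n$.

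3. We prove that between the two thresholds, every retrieving head with spread $e^{o(k)}$ is lost in the middle. At almost all positions of a central interval of length $\Omega(n)$, there is a prompt on which the answer receives attention $O(1/n)$.

4. For fixed $k$ and $n\theta/k\to\pi$, we determine the limiting logit profiles of all retrieving heads. An inverted U occurs only for $k=1$.

Our lower bounds apply to each set of angles separately. They are attained by clustered angles and need not be tight for a prescribed schedule. The constructions rely on cancellation between large weights, so they describe what a head can represent. We make no claim about what training finds.

### 1.1 Related Work

**Frequencies and context length.** Barbero et al. [2024] show that a single frequency cannot attend to a token robustly over arbitrarily long contexts. Urrutia et al. [2026] bound the logit gaps of their one-angle index and retrieval constructions. X. Wu et al. [2026] assign each frequency a usable field of width $\pi/\theta$. For several frequencies, Men et al. [2024] bound the context length through the sign of an equally weighted cosine sum. Y. Wu et al. [2026] bound it through the share of the norm carried by high frequencies, under calibration assumptions. That RoPE scores with large coefficients can fit very general functions inside a window was noted by Chen et al. [2023].

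**Position bias.** The lost-in-the-middle effect was reported by Liu et al. [2024]. Chowdhury [2026] derives it for causal architectures at initialization, where RoPE plays no role. Our mechanism occurs within one head and comes from the rotations alone.

**Trigonometric sums.** Kozma and Oravecz [2003] prove that a real trigonometric polynomial without constant term has a zero in every closed interval whose length is the sum of its half-wavelengths. The impossibility half of Theorem 3 is a discrete form of their bound, and we do not count it as new. Passing from clustered frequencies to polynomials is also standard [Chen et al., 2016]. Our main lower bound borrows two devices from filter design. One is a polynomial analogue of the generalized Kaiser–Bessel window [Lewitt, 1990]. The other is the truncated reciprocal series behind maximally flat filters [Herrmann, 1971].

To our knowledge, the new results are (*i*) the threshold $\rho_*$, with matching bounds, (*ii*) the phase in which retrieval is possible but the middle must be lost, and (*iii*) the classification of retrieving heads at the critical length.

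## 2 Preliminaries

The context occupies the positions $[n]=\{1,\dots,n\}$, with $n\ge3$, and the query is at position $n+1$. Logarithms are natural.

**Definition 1 (RoPE head).** A RoPE head gives a context vector $x$ at position $j$ the logit
$$L(x_{n+1},n+1,x,j)=\langle R^{j}Kx,\;R^{n+1}Qx_{n+1}\rangle ,$$
where $Q$ and $K$ are matrices and $R$ is a direct sum of plane rotations. We write $\Theta$ for the set of rotation angles and $k=|\Theta|$. Any number of planes may share an angle. Throughout, $\Theta\subset[\theta,\pi]$ for some $0<\theta<\pi$.

As a function of $j$, every logit belongs to the real vector space
$$V(\Theta)=\operatorname{span}\{\cos\omega j,\ \sin\omega j:\ \omega\in\Theta\}.$$
The relevant length scale will be
$$T=\sum_{\omega\in\Theta}\frac1\omega\ \le\ \frac k\theta .$$

**The Information Retrieval task.** We use the task of Urrutia et al. [2025]. A context token $\sigma\#i$ consists of a symbol $\sigma$ from a finite set $\Sigma$, with $|\Sigma|\ge2$, and an integer $i$ from a finite range. The query is a token $\sigma\#$. Exactly one context token *matches* the query symbol, and it is the answer. Other symbols may repeat. Tokens are embedded independently of their positions.

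**Definition 2 (Margin, weight and spread).** Consider all prompts whose answer is at position $j$.

- The *margin* $\gamma(j)$ is the minimum, over these prompts, of the answer's logit minus the largest other context logit. The head *retrieves* if $\gamma(j)>0$ for all $j\in[n]$.
- The *weight* $w(j)$ is the minimum, over these prompts, of the softmax weight of the answer among the $n$ context positions.
- The *spread* $\Lambda$ is the largest difference between two logits produced by the same query token, over all context tokens and all positions in $[n]$.

Attention to the query's own position could only lower $w(j)$. In constructions it can be made negligible by choosing the keys of the query tokens, which never occur in the context.

The simple one-layer model of Urrutia et al. outputs the token with the greatest total attention. It solves the task only if its head retrieves. Conversely, a retrieving head solves the task once attention to the query is suppressed and the logits are scaled up.

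**Probes.** A *probe* consists of a query token, a matching token and a non-matching token. We write $g,h\in V(\Theta)$ for the logits of the latter two. The *probe prompt* for $j$ has the matching token at $j$ and the non-matching token elsewhere. If the head retrieves, then $g(j)>h(i)$ whenever $i\ne j$.

## 3 Symbolic attention without low frequencies

The proofs of all results appear in the appendices.

### 3.1 Definitions

For an input $\bar x=(x_1,\dots,x_{n+1})$ of arbitrary vectors, put $a_{ij}=L(x_{n+1},n+1,x_i,j)$. In the sense of Urrutia et al., the head acts symbolically at the last query if $a_{ij}=a_{ii}$ for all $i,j\in[n]$.

**Definition 3 (Symbolic defect).** If the $a_{ij}$ are not all zero, the *symbolic defect* is
$$D(\bar x)=\frac{\sum_{i,j}(a_{ij}-a_{ii})^2}{\sum_{i,j}a_{ij}^2}.$$

This is the term $\|\delta^{\rm sym}\|_2^2/(n!\,n)$ of their exclusion principle, divided by the mean square logit. The division prevents a head from looking symbolic just because its logits are small.

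**Definition 4 (The constant $\rho_*$).** The function
$$\eta(y)=\sqrt{1+y^2}+\log\frac{y}{1+\sqrt{1+y^2}}$$
is strictly increasing for $y>0$. Its zero $\lambda=0.66274\ldots$ is the *Laplace limit*. We set $\rho_*=4\lambda=2.6509\ldots$.

### 3.2 The symbolic threshold

Below $\rho_*$, the absence of low frequencies does not restrict the shape of the logits.

**Theorem 1.** *Let $0<\rho<\rho_*$ and let $\psi$ be a real polynomial. There are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $n\theta\le\rho k$, then some head with $k$ angles in $[\theta,\pi)$ gives every non-matching token the logit $0$, and every matching token a logit $g$ with*
$$|g(j)-\psi(j/n)|\le e^{-ck}\qquad\text{for all }j\in[n].$$
*The angles can be taken arbitrarily close to $\theta$.*

With $\psi=1$, this head has defect $O(e^{-2ck})$ on every retrieval prompt. Yet each of its planes may complete $\Omega(k)$ turns across the context.

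Above $\rho_*$, every logit function averages to almost zero over a central window.

**Theorem 2 (The central cancellation principle).** *For every $\rho>\rho_*$ there are $C,c>0$ with the following property. Suppose that*
$$n\ge\rho\,T\qquad\text{and}\qquad n\ge C\,(k+1/\theta). \tag{1}$$
*Then there is a probability vector $\nu$ on $[n]$ such that $\nu_j\le C/n$ for all $j$, $\nu_j\ge1/n$ whenever $|j-n/2|\le cn$, and*
$$\Big|\sum_j\nu_jf(j)\Big|\ \le\ Ce^{-cn\theta}\Big(\frac1n\sum_jf(j)^2\Big)^{1/2}\qquad\text{for all }f\in V(\Theta).$$

The right side involves only the values of $f$ on the context. The bound therefore holds however large the query and key weights are.

**Corollary 1.** *For every $\rho>\rho_*$ there are $C,c>0$ such that, under (1), $D(\bar x)\ge c$ for every head with angle set $\Theta$ and every input on which $D$ is defined.*

The input vectors are arbitrary, so the corollary applies to a head in any layer. Since $T\to k/\theta$ as the angles cluster at $\theta$, Theorem 1 shows that $\rho_*$ cannot be lowered in either statement.

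These results also limit what can be inferred by examining frequencies one at a time. Take the symbolic head of Theorem 1 with $n\theta$ large. Corollary 1 applies to each of its one-angle projections, so every projection with nonzero logits is far from symbolic. Their sum is nevertheless symbolic up to an exponentially small error.

## 4 Retrieval beyond the symbolic threshold

Retrieval only requires the logits to be correctly ordered. It remains possible on longer contexts than symbolic behavior does.

**Theorem 3.** *If a head retrieves, then*
$$n\le\sum_{\omega\in\Theta}\lceil\pi/\omega\rceil<\pi T+k .$$
*Conversely, for all $n>k\ge1$, some head with $k$ angles in $[k\pi/n,\pi)$ retrieves.*

For example, if $\pi/\theta\ge3$ is an integer, the longest context on which $k$ angles in $[\theta,\pi]$ can retrieve has exactly $k\pi/\theta$ tokens.

Between $\rho_*T$ and $\pi T$, a retrieving head is subject to Theorem 2. The advantage of the answer over a distractor must then average to almost zero near the center, while the margin stays positive. This forces the margin itself to be almost zero there.

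**Theorem 4 (Lost in the middle).** *For every $\rho>\rho_*$ there are $C,c>0$ with the following property. Suppose that (1) holds and that the head retrieves. Put*
$$M=\{j:|j-n/2|\le cn\},\qquad E=C\Lambda e^{-cn\theta}.$$
*Then, for every $\delta\in(0,1)$, all but a $\delta$ fraction of the positions $j\in M$ satisfy*
$$\gamma(j)\le\frac E\delta\qquad\text{and}\qquad w(j)\le\frac Cn\,e^{E/\delta}.$$

If $n\theta\to\infty$ and $\Lambda\le e^{o(n\theta)}$, we may take $\delta=\sqrt E\to0$. At almost every central position, $w(j)$ is then at most a constant multiple of the uniform weight.

We can now describe all three phases. Let $\Lambda_{\min}(n,k,\theta)$ be the infimum of the spread over heads that have at most $k$ angles, all in $[\theta,\pi]$, and satisfy $w(j)\ge1/2$ for every $j$. It is $\infty$ if there is no such head.

**Theorem 5 (Three phases).** *Let $k\to\infty$, $n/k\to\infty$ and $n\theta/k\to\rho\in(0,\infty)$. Then eventually*
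$$\Lambda_{\min}(n,k,\theta)=\begin{cases}(1+o(1))\log n&\text{if }\rho<\rho_*,\\ e^{\Theta(k)}\log n&\text{if }\rho_*<\rho<\pi,\\ \infty&\text{if }\rho>\pi.\end{cases}$$
*The constants in the exponent may depend on $\rho$.*

**Remark 1 (Size of the weights).** A small spread does not imply small weights. Suppose that a retrieving head has a probe with query vector $q$ and key vectors $\kappa,\kappa'$, and that $m=\lfloor(n-1)\theta/(2\pi)\rfloor\ge1$. Then
$$\min_j\gamma(j)\le2^{1-m}\,\|q\|\,\|\kappa-\kappa'\|$$
(Appendix B.5). A constant margin thus needs weights exponential in $n\theta$ in both feasible phases. Below $\rho_*$, their contributions can cancel throughout the context. Above $\rho_*$, the logits themselves must be exponentially large.

## 5 The number of frequencies and the shape of attention

The inverted U already fails with two angles and unit coefficients. Let $n\ge4$ be even, put $t=j-(n+1)/2$, and take
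$$g(j)=\cos\frac{3\pi t}{2n}-\cos\frac{5\pi t}{2n}=2\sin\frac{2\pi t}{n}\,\sin\frac{\pi t}{2n},\qquad h=-g .$$
Since $g>0$ on $[n]$, this gives a retrieving head for two symbols with two planes. The answer's logit is about $0.77$ at the quartiles for large $n$, and only $O(n^{-2})$ at the center.

To describe the general situation, define
$$\Phi_k(x)=\sin(\pi x)\prod_{m=1}^{k-1}(m-x),\qquad0\le x\le k .$$
On $(r,r+1)$, the sine and the product both have sign $(-1)^r$. Hence $\Phi_k$ consists of $k$ positive arches, separated by zeros at the integers. At the longest possible context, this is the only available profile.

**Theorem 6 (The critical shape).** *Fix $k$ and let $n\to\infty$. Consider retrieving heads with at most $k$ angles, all at least $(1-o(1))k\pi/n$, and a probe $g_n,h_n$ for each head. There are $\alpha_n,\beta_n\ge0$, not both zero, such that, uniformly in $j\in[n]$,*
$$g_n(j)=\alpha_n\Phi_k(kj/n)+o(\alpha_n+\beta_n),\qquad h_n(j)=-\beta_n\Phi_k(kj/n)+o(\alpha_n+\beta_n).$$
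*If the spreads are bounded, the answer's weight on the probe prompt for $j$ is*
$$(1+o(1))\,Z_n^{-1}\exp\big(\alpha_n\Phi_k(kj/n)\big),$$
*where $Z_n$ does not depend on $j$.*

Such heads exist by Theorem 3. With bounded spread, the weight profile follows $\Phi_k$, except that it flattens when $\alpha_n\to0$.

**Proposition 1.** *Let $\mu_r$ be the maximum of $\Phi_k$ on $[r-1,r]$. Then $\mu_r=\mu_{k+1-r}$. For $k\ge3$ and $1\le r\le(k-1)/2$,*
$$\mu_{r+1}<\mu_r\qquad\text{and}\qquad\mu_{r+1}<\mu_1\Big/\binom{k-2}{r}.$$

For $k=1$ we have $\Phi_1(x)=\sin\pi x$, the inverted U of Urrutia et al. Theorem 6 shows that the phases chosen in their simplified head are asymptotically forced. For $k=2$, the profile vanishes at the center. For $k\ge3$, the arch heights form a U, and the central arch is smaller than the outer ones by a factor of at least $2^{k-O(\log k)}$.

## 6 Conclusions and future directions

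Fast frequencies can replace a slow one in a symbolic head until the context reaches about $2.65\,T$. They can support retrieval until it reaches about $\pi T$. Between these lengths, a retrieving head with many angles must either use exponentially large logits or lose the middle of the context. An inverted U is therefore not a general sign that a retrieval head's frequencies are too high.

We have not determined the exponent in the middle phase, the exact width of the lost region, or the behavior at $\rho=\rho_*$. Our constants $C$ and $c$ are not optimized for practical head dimensions. The retrieval bounds concern one head that succeeds at every position. It would be interesting to know what remains when some errors are allowed, when several heads cooperate, or when the angles must follow a geometric schedule.

## References

- F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, P. Veličković. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205, 2024.
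- S. Chen, S. Wong, L. Chen, Y. Tian. Extending context window of large language models via positional interpolation. arXiv:2306.15595, 2023.
- X. Chen, D. M. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
- B. D. Chowdhury. Lost in the middle at birth: an exact theory of Transformer position bias. arXiv:2603.10123, 2026.
- I. S. Gradshteyn, I. M. Ryzhik. *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.
- O. Herrmann. On the approximation problem in nonrecursive digital filter design. *IEEE Trans. Circuit Theory* 18, 1971.
- G. Kozma, F. Oravecz. On the gaps between zeros of trigonometric polynomials. *Real Anal. Exchange* 28(2):447–454, 2003.
- R. M. Lewitt. Multidimensional digital image representations using generalized Kaiser–Bessel window functions. *J. Opt. Soc. Am. A* 7, 1990.
- N. F. Liu et al. Lost in the middle: how language models use long contexts. *TACL* 12, 2024.
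- X. Men et al. Base of RoPE bounds context length. arXiv:2405.14591, 2024.
- J. Su et al. RoFormer: enhanced Transformer with rotary position embedding. *Neurocomputing* 568, 2024.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
- F. Urrutia, J. Salas, A. Kozachinskiy, C. Buc Calderon, H. Pasten, C. Rojas. Decoupling positional and symbolic attention behavior in Transformers. arXiv:2511.11579, 2025.
- F. Urrutia, J. J. Alegría, C. Sanchez Macias, J. Salas, C. B. Calderon, C. Rojas. Positional versus symbolic attention heads: learning dynamics, RoPE geometry, and length generalization. arXiv:2605.31558, 2026.
- X. Wu, S. Liu, A. Jadbabaie. How data shapes RoPE frequency usage: from positional scale matching to length generalization. arXiv:2607.07678, 2026.
- Y. Wu, Y. Du, H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.

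## A Proofs for Section 3

### A.1 From functions to heads

Let $V_k(\theta)$ be the space of functions $A(t)\cos\theta t+B(t)\sin\theta t$, where $A$ and $B$ are real polynomials of degree less than $k$. This space is invariant under translation.

**Lemma 1.**

*(a) For any $g,h\in V(\Theta)$, some head with angle set $\Theta$ gives all matching tokens the logit $g$ and all non-matching tokens the logit $h$. It needs at most $|\Sigma|$ planes per angle, and one per angle if $|\Sigma|=2$ and $h=-g$.*

*(b) As $\varepsilon\downarrow0$, every $f\in V_k(\theta)$ is a uniform limit on $[n]$ of elements of $V(\{\theta,\theta+\varepsilon,\dots,\theta+(k-1)\varepsilon\})$.*

*Proof.* (a) Use one-hot embeddings, so that keys and queries can be assigned freely to tokens. Index the planes by $(\omega,\sigma)\in\Theta\times\Sigma$. Give $\sigma\#i$ the key $(1,0)$ in each plane $(\omega,\sigma)$ and zero in all other planes. As the query component in that plane varies, its contribution ranges over all functions $a\cos\omega j+b\sin\omega j$. For the query $\sigma'\#$, choose these contributions to sum to $g$ if $\sigma'=\sigma$, and to $h$ otherwise.

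If $|\Sigma|=2$ and $h=-g$, keep only the planes of the first symbol. Give the second symbol the negatives of the first symbol's key and query.

(b) For $0\le m<k$, the function $e^{\mathrm i\theta t}\big((e^{\mathrm i\varepsilon t}-1)/(\mathrm i\varepsilon)\big)^m$ uses only the listed frequencies and tends to $t^me^{\mathrm i\theta t}$. Take real and imaginary parts. ∎

### A.2 Proof of Theorem 1

Put $y=\rho/4<\lambda$. We first show that, whenever $n\theta\le\rho k$, some $f\in V_k(\theta)$ satisfies
$$|f(t)-1|\le3(1+2k^2)\,e^{2k\eta(y)}\qquad(0\le t\le n). \tag{2}$$
Write $b=n\theta/2$, so that $b\le2yk$.

**Reduction to polynomial approximation.** We use the classical Bessel integral [Gradshteyn and Ryzhik, 2007, 6.677]
$$\int_0^tJ_0\big(\theta\sqrt{t^2-u^2}\big)\cos(\zeta u)\,du=\frac{\sin\big(t\sqrt{\theta^2+\zeta^2}\big)}{\sqrt{\theta^2+\zeta^2}} .$$
Both sides are entire in $\zeta^2$, so the identity holds for all complex $\zeta$. For continuous $\varphi$ on $[0,n/2]$, define
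$$(\mathcal S\varphi)(t)=\varphi(t)-\theta t\int_0^t\frac{J_1\big(\theta\sqrt{t^2-u^2}\big)}{\sqrt{t^2-u^2}}\,\varphi(u)\,du .$$
Differentiating the identity in $t$ shows that $\mathcal S$ maps $\cos\zeta u$ to $\cos\big(t\sqrt{\theta^2+\zeta^2}\big)$. The operator has three properties.

- Taking $\zeta=\mathrm i\theta$ shows that it maps $\cosh\theta u$ to the constant $1$.
- Comparing coefficients of $\zeta^{2m}$ shows that it maps $u^{2m}$ to a multiple of $\partial_z^m\cos(t\sqrt z)\big|_{z=\theta^2}$. For $m<k$, this is an even function in $V_k(\theta)$.
- Since $|J_1(x)|\le|x|/2$ for real $x$, its norm for the supremum norm is at most $1+b^2/2\le1+2k^2$.

**Approximating the hyperbolic cosine.** Substitute $u=\frac n4(z+z^{-1})$ and expand
$$\cosh\theta u=\sum_{m\in\mathbb Z}c_mz^{2m},\qquad c_m=c_{-m}\in\mathbb R .$$
Put $v=\sqrt{1+y^2}$ and $r=(1+v)/y$. Then $r>2$ and $r+r^{-1}=2v/y$. Cauchy's estimate on $|z|=r$ gives
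$$|c_m|\le r^{-2m}e^{bv/y}\le r^{-2m}e^{2kv}\qquad(m\ge0).$$
The terms with $|m|<k$ form an even polynomial $\varphi(u)$ of degree at most $2k-2$. The interval $|u|\le n/2$ corresponds to $|z|=1$, so on this interval
$$|\varphi(u)-\cosh\theta u|\le\frac{2r^{-2k}e^{2kv}}{1-r^{-2}}\le3e^{2k\eta(y)} .$$
Thus $\mathcal S\varphi$ extends to an even element of $V_k(\theta)$ that satisfies the bound in (2) on $[-n/2,n/2]$. Translating it proves (2).

**Conclusion.** Let $d=\deg\psi$ and fix $\rho'\in(\rho,\rho_*)$. For large $k$ we have $n\theta\le\rho'(k-d)$. Apply (2) with $\rho'$ and $k-d$, and multiply the resulting function by $\psi(t/n)$. The product lies in $V_k(\theta)$. Since $\eta(\rho'/4)<0$, it is within $\frac12e^{-ck}$ of $\psi(t/n)$ on $[0,n]$, for some $c>0$ and all large $k$. Lemma 1 with $h=0$ completes the proof. ∎

### A.3 Proof of Theorem 2

We construct a vector supported in $[n]$ that is orthogonal to $V(\Theta)$ and exponentially close to a probability vector. We work with its Fourier transform.

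Put $s(\omega)=\sin^2(\omega/2)$, and note that $\omega^2/\pi^2\le s(\omega)\le\omega^2/4$ on $[0,\pi]$. A real polynomial of degree $N$ in $s(\omega)$ is the Fourier transform of a real sequence supported in $\{-N,\dots,N\}$.

Call a real polynomial $F$ *$\vartheta$-admissible* if $F(0)=1$, $|F|\le1$ on $[0,1]$, and all its roots are real and lie in $[s(\vartheta),1]$. For such a polynomial, $-F'(0)$ is the sum of the reciprocals of the roots. Products of $\vartheta$-admissible polynomials are $\vartheta$-admissible, and their values of $-F'(0)$ add.

The constant $\rho_*$ comes from the following lemma.

**Lemma 2.** *For every $y\in(\lambda,1)$ there is an integer $\kappa_0\ge1$ with the following property. Let $\kappa\ge\kappa_0$ be an integer, let $0<\vartheta<\pi$, and let $\Omega\subset[\vartheta,\pi]$ have at most $\kappa$ elements. Then some $\vartheta$-admissible $F$ vanishes at $s(\omega)$ for all $\omega\in\Omega$ and satisfies*
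$$\deg F\le\frac{2y\kappa}\vartheta+3\kappa,\qquad-F'(0)\le\frac{160\,\kappa}{\vartheta^2}.$$

*Proof.* Put $N=\lceil2y\kappa/\vartheta\rceil+2\kappa$ and consider the Jacobi polynomial
$$p(x)=P^{(2\kappa,0)}_{N-\kappa}(1-2x)=\sum_{i=0}^{N-\kappa}\frac{(N+\kappa+i)!}{(N-\kappa-i)!\;i!\;(2\kappa+i)!}\,(-x)^i . \tag{3}$$
It is an orthogonal polynomial for the weight $x^{2\kappa}$ on $[0,1]$, its roots lie in $(0,1)$, and $|p(1)|=1$ [Szegő, 1975, Chapter IV]. For a nondecreasing weight on a bounded interval, the square root of the weight times the absolute value of an orthogonal polynomial is largest at the right endpoint [Szegő, 1975, Theorem 7.2]. Hence
$$x^\kappa|p(x)|\le1\qquad(0\le x\le1). \tag{4}$$

Let $s_0=s(\vartheta)$ and $\tau=\tan(\vartheta/2)$. The substitution $x=(s-s_0)/(1-s_0)$ maps $[0,1]$ onto $[-\tau^2,1]$ and satisfies $x/\tau^2=s/s_0-1$. Define
$$F(s)=\frac{p(x)}{p(-\tau^2)}\prod_{\omega\in\Omega}\Big(1-\frac s{s(\omega)}\Big).$$
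Then $F(0)=1$, all roots lie in $[s_0,1]$, and $\deg F\le N\le2y\kappa/\vartheta+3\kappa$.

We check that $|F|\le1$ on $[0,1]$. If $|x|\le\tau^2$, then $s\le2s_0$, so each factor of the product has absolute value at most $1$. The signs in (3) also give $|p(x)|\le p(-\tau^2)$.

If $\tau^2\le x\le1$, each factor has absolute value at most $x/\tau^2$, which is at least $1$. By (4), $|F|\le1/Z$, where $Z=\tau^{2\kappa}p(-\tau^2)$. All terms of (3) are positive at $-\tau^2$. Keep only the term with $i=\lfloor(v-1)\kappa\rfloor\le\kappa$, where $v=\sqrt{1+y^2}$. The ratio $(N+\kappa+i)!/(N-\kappa-i)!$ is a product of $2\kappa+2i$ integers, each at least $N-2\kappa$. Moreover $(N-2\kappa)\tau\ge y\kappa$, because $\tau\ge\vartheta/2$. Therefore
$$Z\ge\frac{(y\kappa)^{2\kappa+2i}}{i!\,(2\kappa+i)!}.$$
Stirling's formula and $(v-1)(v+1)=y^2$ now give
$$\begin{aligned}\log Z&\ge\kappa\big[2v\log y-(v-1)\log(v-1)-(v+1)\log(v+1)+2v\big]-O(\log\kappa)\\&=2\kappa\,\eta(y)-O(\log\kappa),\end{aligned}$$
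with an implied constant depending only on $y$. Since $\eta(y)>0$, we have $Z\ge1$ for large $\kappa$. So $F$ is $\vartheta$-admissible.

It remains to bound $-F'(0)$. The roots $s(\omega)$ contribute at most $\pi^2\kappa/\vartheta^2$. A root $x_i$ of $p$ gives the root $s_0+(1-s_0)x_i\ge x_i$ of $F$. By (3),
$$\sum_i\frac1{x_i}=-\frac{p'(0)}{p(0)}=\frac{(N-\kappa)(N+\kappa+1)}{2\kappa+1}\le\frac{N^2}\kappa .$$
Since $N\le12\kappa/\vartheta$, the total is at most $(\pi^2+144)\kappa/\vartheta^2\le160\kappa/\vartheta^2$. ∎

The next lemma turns an admissible polynomial into an approximate characteristic function, at little cost in degree.

**Lemma 3.** *Let $F$ be $\theta$-admissible with $-s(\theta)F'(0)\le B$, and let $m$ be an integer with $1\le m\le B$. There are a real polynomial $P$ of degree at most $m$, and a symmetric probability distribution on the integers $|t|\le90\sqrt{mB}/\theta$ with characteristic function $W$, such that*
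$$\big|W(\omega)-W(\omega)F(s(\omega))P(s(\omega))\big|\le e^{-m}\qquad\text{for all real }\omega .$$

*Proof.* Use the variable $z=s/s(\theta)$. Then $F=\prod_i(1-b_iz)$, with $0<b_i\le1$ and $\sum_ib_i\le B$. For $|z|<1$ we have $1/F=\sum_{j\ge0}d_jz^j$, with all $d_j\ge0$. Let $P=\sum_{j\le m}d_jz^j$.

Put $u=m/(2B)\le1/2$ and $z_0=u/e^2$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
$$\sum_jd_ju^j\le e^{2Bu}=e^m .$$
For $0\le z\le z_0$, this gives
$$0\le1-FP=F\sum_{j>m}d_jz^j\le(z/u)^me^m\le e^{-m}. \tag{5}$$
For $z\ge z_0$, it gives $0\le P\le e^m\max(1,z/u)^m\le(ez/z_0)^m$. As $|F|\le1$ when $s\in[0,1]$, in that range
$$|1-FP|\le2(ez/z_0)^m. \tag{6}$$

Take $\ell=\big\lceil e^2/\sqrt{z_0s(\theta)}\,\big\rceil$ and
$$W(\omega)=\left(\frac{\sin(\ell\omega/2)}{\ell\sin(\omega/2)}\right)^{2m}.$$
This is the characteristic function of a sum of $m$ independent differences of two independent uniform elements of $[\ell]$. The sum has absolute value at most
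$$m(\ell-1)\le e^3\sqrt{2mB/s(\theta)}\le90\sqrt{mB}/\theta .$$
Since $0\le W\le1$, inequality (5) proves the claim for $z\le z_0$. For $z\ge z_0$, we have $W\le(\ell^2s)^{-m}\le\big(z_0/(e^4z)\big)^m$. Then (6) bounds the error by $2e^{-3m}\le e^{-m}$. ∎

We now prove Theorem 2. Choose $y\in(\lambda,1)$ and $q>1$ with $4yq<\rho$. Define $\varepsilon>0$ by $2yq/\rho=\frac12-5\varepsilon$, and put $c=(\varepsilon/1000)^2$. The constant $C$ will be large in terms of these choices.

**Step 1: vanishing on $\Theta$.** Let $\vartheta_l=\theta q^l$. Split $\Theta$ into the bands $\Omega_0=\Theta\cap[\vartheta_0,\vartheta_1]$ and $\Omega_l=\Theta\cap(\vartheta_l,\vartheta_{l+1}]$ for $l\ge1$. Each nonempty band has $\vartheta_l<\pi$. Apply Lemma 2 to it with $\kappa_l=|\Omega_l|+\kappa_0$, and let $F$ be the product of the resulting polynomials. Then $F$ is $\theta$-admissible and vanishes at $s(\omega)$ for every $\omega\in\Theta$.

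Summing over the nonempty bands,
$$\sum_l\frac{\kappa_l}{\vartheta_l}\le qT+\frac{\kappa_0q}{(q-1)\theta},\qquad\sum_l\kappa_l\le(1+\kappa_0)k .$$
For large $C$, condition (1) therefore gives
$$\deg F\le2y\sum_l\frac{\kappa_l}{\vartheta_l}+3\sum_l\kappa_l\le\Big(\frac12-4\varepsilon\Big)n .$$
Since $2y>1$, the same inequality gives $\sum_l\kappa_l/\vartheta_l\le n/2$. Hence $-F'(0)\le80n/\theta$ and $-s(\theta)F'(0)\le20n\theta$.

**Step 2: approximate positivity.** Apply Lemma 3 with $B=20n\theta$ and $m=\lfloor cn\theta\rfloor$. We have $m\ge1$ because $n\theta\ge C$. By the choice of $c$, both $m$ and $90\sqrt{mB}/\theta$ are at most $\varepsilon n/2$. So
$$U(\omega)=W(\omega)F(s(\omega))P(s(\omega))$$
is a trigonometric polynomial of degree at most $(\frac12-3\varepsilon)n$. It vanishes on $\Theta$ and satisfies $|U-W|\le e^{-m}$ everywhere.

**Step 3: placing the window.** We may assume $\varepsilon n\ge2$. Put $r=\lfloor2\varepsilon n\rfloor$, and let $\chi$ be the uniform probability vector on the $2r+1$ integers centered at $\lfloor n/2\rfloor$. Convolve the coefficient sequences of $W$ and $U$ with $\chi$, and call the results $\nu$ and $\tilde\nu$. Both are supported within $(\frac12-\varepsilon)n$ of $\lfloor n/2\rfloor$, hence in $[n]$.

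The vector $\nu$ is a probability vector with $\nu_j\le1/(2r+1)\le1/(\varepsilon n)$. The coefficients of $W$ are supported in $|t|\le\varepsilon n/2$. It follows that $\nu_j=1/(2r+1)\ge1/n$ whenever $|j-n/2|\le\varepsilon n/2$, and in particular whenever $|j-n/2|\le cn$.

The Fourier transform of $\tilde\nu$ vanishes on $\Theta$, so $\tilde\nu$ is orthogonal to $V(\Theta)$. By Parseval's identity,
$$\|\nu-\tilde\nu\|_2\le e^{-m}\|\chi\|_2\le e^{-m}(\varepsilon n)^{-1/2}.$$
For $f\in V(\Theta)$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_j\nu_jf(j)\Big|=\Big|\sum_j(\nu_j-\tilde\nu_j)f(j)\Big|\le\frac e{\sqrt\varepsilon}\,e^{-cn\theta}\Big(\frac1n\sum_jf(j)^2\Big)^{1/2}.\qquad∎$$

### A.4 Proof of Corollary 1

Let $C_0,c_0$ and $\nu$ be given by Theorem 2. Choose $C\ge C_0$ so large that (1) implies $C_0e^{-c_0n\theta}\le1/2$. For $f\in V(\Theta)$, write $\bar f$, $\operatorname{sd}(f)$ and $\|f\|$ for its mean, standard deviation and root mean square on $[n]$. Since $\nu_j\le C_0/n$,
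$$|\bar f|\le\Big|\sum_j\nu_jf(j)\Big|+\Big|\sum_j\nu_j\big(f(j)-\bar f\big)\Big|\le\tfrac12\|f\|+\sqrt{C_0}\,\operatorname{sd}(f).$$
Together with $\|f\|\le|\bar f|+\operatorname{sd}(f)$, this gives $\|f\|\le2(1+\sqrt{C_0})\operatorname{sd}(f)$.

Apply this to $f(j)=a_{ij}$. The mean minimizes the squared deviation, so
$$\sum_j(a_{ij}-a_{ii})^2\ge n\operatorname{sd}(f)^2\ge\frac{\sum_ja_{ij}^2}{4(1+\sqrt{C_0})^2}.$$
Summing over $i$ proves the corollary. ∎

## B Proofs for Section 4

### B.1 An averaging lemma

Retrieval compares $g(j)$ with $h(i)$ only when $i\ne j$. The following lemma accounts for this.

**Lemma 4.** *Let $g,h$ be a probe of a retrieving head. Let $h_1=h(i_*)$ be the maximum of $h$ on $[n]$, and let $h_2=\max_{i\ne i_*}h(i)$. For a probability vector $\nu$ on $[n]$, put*
$$\Delta=\sum_j\nu_j\big(g(j)-h(j)\big),\qquad X=\sum_j\nu_j\big(g(j)-h_2\big),\qquad Y=\sum_{i\ne i_*}\nu_i\big(h_2-h(i)\big).$$
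*All terms of $X$ and $Y$ are nonnegative. If $\max_j\nu_j\le1/2$, then $\Delta>0$. If $\max_j\nu_j\le1/3$, then $\Delta\ge X/2+Y$.*

*Proof.* Retrieval gives $g(j)>h_1$ for $j\ne i_*$, and $g(i_*)>h_2$. So the terms are nonnegative and $X>(1-\nu_{i_*})(h_1-h_2)$. Both claims now follow from the identity
$$\Delta=X+Y-\nu_{i_*}(h_1-h_2).\qquad∎$$

The probe prompt for $j$ also shows that
$$\gamma(j)\le g(j)-h_2 . \tag{7}$$

### B.2 Proof of Theorem 3

For $\omega\in\Theta$, put $d_\omega=\lceil\pi/\omega\rceil$. The points $e^{\mathrm i\omega t}$, for $t=0,\dots,d_\omega$, leave no gap longer than $\pi$ on the unit circle. Their convex hull therefore contains $0$. Equivalently, some probability distribution on $\{0,\dots,d_\omega\}$ has a characteristic function that vanishes at $\omega$.

Suppose that $n>\sum_\omega d_\omega$. Convolving these distributions and shifting by one gives a probability vector $\nu$ on $[n]$ that is orthogonal to $V(\Theta)$. From $\sum_j\nu_je^{\mathrm i\omega j}=0$ and the triangle inequality, $\nu_j\le1-\nu_j$ for all $j$. Every probe has $\Delta=0$, so by Lemma 4 the head does not retrieve.

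For the converse, fix an irrational $\xi\in(0,1)$ and put $g(j)=\Phi_k\big(k(j-\xi)/n\big)$. This function belongs to $V_k(k\pi/n)$. For $j\in[n]$, the argument lies in $(0,k)$ and is not an integer, so $g(j)>0$. Positivity on this finite set survives the approximation in Lemma 1(b). Apply Lemma 1(a) with $h=0$. ∎

### B.3 Proof of Theorem 4

Let $C_0,c$ and $\nu$ be given by Theorem 2, and fix a probe. For large $C$, condition (1) ensures that $\max_j\nu_j\le1/3$ and $|M|\ge cn\ge4$. Since $|g-h|\le\Lambda$ on $[n]$, Theorem 2 and Lemma 4 give
$$0<\Delta\le C_0\Lambda e^{-cn\theta},\qquad X\le2\Delta,\qquad Y\le\Delta .$$

On $M$ we have $\nu_j\ge1/n\ge c/|M|$. So the average of $g-h_2$ over $M$ is at most $2\Delta/c$, and the average of $\max(h_2-h,0)$ is at most $\Delta/c$. Both functions are nonnegative, and Markov's inequality gives the following.

- All but a $\delta$ fraction of the positions $j\in M$ satisfy $g(j)\le h_2+2\Delta/(c\delta)$.
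- At least half of the positions $i\in M$ satisfy $h(i)\ge h_2-2\Delta/c$.

Let $j$ be a position of the first kind. By (7), $\gamma(j)\le2\Delta/(c\delta)$. At least $|M|/2-1\ge cn/4$ positions of the second kind differ from $j$. The probe prompt for $j$ therefore gives
$$w(j)\le\frac{e^{g(j)}}{\sum_{i\ne j}e^{h(i)}}\le\frac4{cn}\exp\Big(\frac{4\Delta}{c\delta}\Big).$$
Taking $C\ge4\max(1,C_0)/c$ proves both bounds. ∎

### B.4 Proof of Theorem 5

Since $n\ge3$, a head with $w(j)\ge1/2$ for all $j$ retrieves.

**The case $\rho<\rho_*$.** Every head has $w(j)\le e^\Lambda/(e^\Lambda+n-1)$, so $\Lambda_{\min}\ge\log(n-1)$. For the upper bound, apply Theorem 1 with $\psi=1$ and a parameter in $(\rho,\rho_*)$. Scale the logits so that the smallest matching logit is $\log n$. Then $w(j)\ge1/2$ for all $j$, and the spread is $(1+o(1))\log n$.

**The case $\rho>\pi$.** By Theorem 3, retrieval would imply $n<\pi k/\theta+k=(\pi/\rho+o(1))\,n$. This is eventually false.

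**The case $\rho_*<\rho<\pi$.** We have $T\le k/\theta$, $n/k\to\infty$ and $n\theta\to\infty$. So (1) eventually holds with any fixed parameter in $(\rho_*,\rho)$, for all permitted angle sets. Theorem 4 with $\delta=1/2$ gives $1/2\le(C/n)e^{2E}$, that is,
$$\Lambda\ge\frac{e^{cn\theta}}{2C}\log\frac n{2C}=e^{\Omega(k)}\log n .$$

For the upper bound, note that eventually $n\theta/\pi\le k-1$. Put
$$g(j)=\Phi_k(\theta j/\pi)+\Phi_k\big(\theta j/\pi+\tfrac12\big).$$
This function lies in $V_k(\theta)$, and both arguments lie in $(0,k)$ for $j\in[n]$.

Let $x\in[r,r+1]$, where $0\le r\le k-1$. The factor $|m-x|$ of $\Phi_k(x)$ is at most $r+1-m$ when $m\le r$, and at most $m-r$ when $m>r$. Hence
$$\Phi_k(x)\le r!\,(k-1-r)!\le(k-1)!.$$
If $x$ is at distance at least $1/4$ from the integers, each factor is at least a quarter of its upper bound, and $|\sin\pi x|\ge1/4$. In that case
$$\Phi_k(x)\ge4^{-k}\,r!\,(k-1-r)!\ge8^{-k}(k-1)!.$$

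At least one of the two arguments in $g(j)$ is at distance at least $1/4$ from the integers. Thus $g>0$ and $\max g/\min g\le2\cdot8^k$ on $[n]$. Apply Lemma 1 with $h=0$, and scale so that the smallest matching logit is $\log n$. This gives $\Lambda_{\min}\le3\cdot8^k\log n$. ∎

### B.5 Proof of Remark 1

Put $\ell=\lceil2\pi/\theta\rceil\ge3$. Let $\nu$ be the $m$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$, shifted by one. It is supported in $[n]$, and its entries are at most $1/3$. On $[\theta,\pi]$, its characteristic function has modulus at most $(\ell\sin(\theta/2))^{-m}\le2^{-m}$.

Summing over the planes and applying the Cauchy–Schwarz inequality gives $\Delta\le2^{-m}\|q\|\,\|\kappa-\kappa'\|$. By (7) and Lemma 4, $\min_j\gamma(j)\le X\le2\Delta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 6

**The angles must cluster.** Theorem 3 gives $n<\sum_\omega\pi/\omega+k$. The sum has at most $k$ terms, each at most $(1+o(1))n/k$. So for large $n$ there are exactly $k$ angles, and each satisfies $n\omega/k\to\pi$.

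**Passing to the limit.** Extend $g_n$ and $h_n$ to real arguments by their trigonometric formulas, and put
$$G_n(x)=g_n(nx/k)/S_n,\qquad H_n(x)=h_n(nx/k)/S_n .$$
Choose $S_n>0$ so that the derivatives of orders $0,\dots,2k-1$ of both functions at $0$ together form a unit vector. This is possible because the functions are not both zero and both solve the equation
$$\prod_\omega\Big(\frac{d^2}{dx^2}+\Big(\frac{n\omega}k\Big)^2\Big)u=0 ,$$
which has order $2k$.

Solutions depend continuously on the coefficients and the initial data. Every subsequence therefore has a further subsequence along which $(G_n,H_n)$ converges uniformly on $[0,k]$. The limit $(G,H)$ has the same normalization, and both components solve $(d^2/dx^2+\pi^2)^ku=0$. Hence $G,H\in V_k(\pi)$. Since $g_n(j)>h_n(i)$ for $i\ne j$, we obtain $\min G\ge\max H$ on $[0,k]$.

**Identifying the limit.** Let $u(x)=A(x)\cos\pi x+B(x)\sin\pi x$ belong to $V_k(\pi)$. The $k$-th difference of $A$ vanishes, so
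$$\sum_{m=0}^k\binom kmu(m)=\sum_{m=0}^k(-1)^m\binom kmA(m)=0 . \tag{8}$$
Thus $\min G\le0\le\max H$. Combined with $\min G\ge\max H$, this gives $G\ge0\ge H$ on $[0,k]$.

Now suppose that $u\ge0$ on $[0,k]$. By (8), $u(m)=0$ for $m=0,\dots,k$, and so $A=0$. Each interior zero is a minimum of $u$. Hence $u'(m)=0$, and so $B(m)=0$, for $m=1,\dots,k-1$. Since $\deg B<k$, the function $u$ is a nonnegative multiple of $\Phi_k$.

Every subsequential limit therefore lies in the compact set of normalized pairs $(\alpha\Phi_k,-\beta\Phi_k)$ with $\alpha,\beta\ge0$. It follows that the uniform distance from $(G_n,H_n)$ to this set tends to zero. On the set, $\alpha+\beta$ is bounded away from zero. Multiplying a nearest pair by $S_n$ proves the first assertion.

**The attention weights.** If the spreads are bounded, so is $g_n-h_n$ on $[n]$, and hence so is $\alpha_n+\beta_n$. Then $g_n$ and $h_n$ are bounded on $[n]$, and the error terms are $o(1)$. Put $Z_n=\sum_ie^{h_n(i)}$, which is of order $n$. On the probe prompt for $j$, the answer has weight
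$$\frac{e^{g_n(j)}}{Z_n+e^{g_n(j)}-e^{h_n(j)}}=(1+o(1))\,Z_n^{-1}\exp\big(\alpha_n\Phi_k(kj/n)\big).\qquad∎$$

### C.2 Proof of Proposition 1

On $[0,k]$ we have $\Phi_k(x)=|\sin\pi x|\prod_{m=1}^{k-1}|m-x|$. This is invariant under $x\mapsto k-x$, which proves the symmetry.

For $1\le r\le k-2$ and $x\in(r-1,r)$, the product telescopes:
$$\frac{\Phi_k(x+1)}{\Phi_k(x)}=\frac x{k-1-x}<\frac r{k-1-r}.$$
Each arch attains its maximum in its interior, so $\mu_{r+1}<\frac r{k-1-r}\,\mu_r$. The factor is at most $1$ when $r\le(k-1)/2$, which gives the first inequality. Multiplying these bounds gives the second, because
$$\prod_{i=1}^r\frac i{k-1-i}=\binom{k-2}r^{-1}.\qquad∎$$
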